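# Optimal Robustification of Online Graph Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exploration of an unknown weighted graph with the help of an untrusted predicted tour or spanning tree. The algorithm of Eberle, Lindermayr, Megow, Nölke and Schlöter has a consistency guarantee above 3 for tours and above 6 for trees, and its robustness is logarithmic in the number $n$ of vertices. We reduce the consistency to $1+\varepsilon$ and $2+\varepsilon$, respectively, with robustness $O(1/\varepsilon)$, and we prove matching lower bounds. For tours, our bounds agree even in the leading constant: the optimal deterministic robustness is $(\sigma^*+o(1))/(2\varepsilon)$, where $\sigma^*$ is an absolute constant defined by a prediction-free exploration task. The same algorithm has asymptotically optimal dependence on the prediction error. For trees, the optimal deterministic robustness is $\Theta(\min\{n,1/\varepsilon\})$. Our algorithms use the recent constant-competitive algorithm of Baligács, Coester and Zbysiński as a black box.

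## 1 Introduction

A robot that maps a building, or a program that crawls a network, must choose its route before it knows the environment. A suggested route, perhaps learned from earlier missions, can help considerably. It can also be wrong, and checking it costs travel. We determine how much protection a small amount of additional travel can buy.

In *online graph exploration* [15], a searcher starts at a vertex $s$ of an unknown connected undirected graph $G=(V,E)$ with $n$ labeled vertices and edge costs $c(e)\ge0$. Her first visit to a vertex *explores* it and reveals its incident edges, with their costs and endpoints. She pays for every edge traversal and must perform a *tour*, that is, a closed walk through all vertices. Let $\mathrm{OPT}=\mathrm{OPT}(G)$ be the cost of a cheapest tour. An algorithm is *$\rho$-competitive* if it always pays at most $\rho\,\mathrm{OPT}$. We write $\rho^*$ for the infimum of the ratios attainable by deterministic algorithms, with no restriction on computation.

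For decades, the best upper bound was the $O(\log n)$ guarantee of Nearest Neighbor (NN) [20]. Constant ratios were known for special classes, such as planar and minor-free graphs [15, 18, 7]. After an improvement to $O(\log n/\log\log n)$ [5, 16], Baligács, Coester and Zbysiński [6, Theorem 1] gave a deterministic constant-competitive algorithm for all graphs. Baligács [4, Theorem 1], improving on [13, 10], showed that no deterministic algorithm has a ratio below 4. We use both of these recent results, which together say that
$$4\le\rho^*<\infty .$$

Eberle et al. [14] brought the learning-augmented approach [17, 19] to this problem. A *prediction* is an order $\tau$ of $V$ that begins with $s$ and in which every other vertex has an earlier neighbor. It serves to suggest the next target: at any time, the searcher sees $\tau$ up to and including its first unexplored vertex. The algorithm Follow the Prediction (FP) moves to each suggested vertex along a shortest path with explored inner vertices and finally returns to $s$. Denote its cost by $c(\tau)$. There are two models.

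- A *tour prediction* is perfect if it is the order of first visits of an optimal tour.
- A *tree prediction* is a depth-first order of a spanning tree. It is perfect if that tree is a minimum spanning tree (MST).

The *error* is $\eta=c(\tau)-c(\tau^*)$, where $\tau^*$ is a perfect prediction. An algorithm is *$\alpha$-consistent* if it is $\alpha$-competitive under perfect predictions, and *$\beta$-robust* if it is $\beta$-competitive under all predictions.

For every $\lambda>0$, the main theorem of [14] gives
$$\text{consistency }\ \kappa(3+4\lambda)\qquad\text{and robustness }\ \Big(1+\frac1{2\lambda}\Big)(\lceil\log_2 n\rceil+1),$$
where $\kappa=1$ for tours and $\kappa=2$ for trees. Running the algorithm of [6] instead gives constant robustness, but ignoring the prediction rules out any consistency below 4. To our knowledge, no algorithm was known that approaches the consistency $\kappa$ of FP and remains robust.

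### 1.1 Our results

Our first result settles the trade-off for tour predictions up to lower-order terms. A *probing strategy of range $\sigma$* is a deterministic online strategy, without predictions, with two properties:

- On every instance, it performs a closed walk of cost at most $\sigma$.
- If $\mathrm{OPT}\le1$, this walk visits every vertex.

Let $\sigma^*$ be the infimum of the attainable ranges. It is the battery capacity that a robot needs to explore every graph with $\mathrm{OPT}\le 1$ and never be stranded. Following a $\rho$-competitive algorithm up to cost $\rho$ and then retracing the walk shows that $\sigma^*\le2\rho^*$. In Section 4.2 we show that $\sigma^*\ge\rho^*$.

**Theorem 1.** *For tour predictions and all sufficiently small $\varepsilon>0$, there is a deterministic algorithm with cost at most*
$$\min\Big\{(1+\varepsilon)\,\mathrm{OPT}+(1+o(1))\,\eta,\ \ \frac{\sigma^*+o(1)}{2\varepsilon}\,\mathrm{OPT}\Big\}.$$
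*Every deterministic $(1+\varepsilon)$-consistent algorithm has robustness at least $(\sigma^*-o(1))/(2\varepsilon)$. The $o(1)$ terms refer to $\varepsilon\to0$ and do not depend on the instance.*

We also show that the coefficient of $\eta$ is asymptotically optimal. Moreover, robustness $\Omega(1/\varepsilon)$ is unavoidable even for randomized algorithms that see the entire predicted tour (Proposition 10).

For trees we determine the trade-off up to a constant factor, including its dependence on $n$.

**Theorem 2.** *Consider tree predictions with $n$ known. Let $0\le\varepsilon\le1/3$ and $\varepsilon'=\max\{\varepsilon/2,1/n\}$. There is a deterministic algorithm with cost at most*
$$\min\big\{(2+\varepsilon)\,\mathrm{OPT}+(1+\varepsilon')\,\eta,\ \ O(\min\{n,1/\varepsilon\})\cdot\mathrm{OPT}\big\}.$$
*Every deterministic $(2+\varepsilon)$-consistent algorithm has robustness $\Omega(\min\{n,1/\varepsilon\})$.*

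Thus, robustness independent of $n$ is possible exactly for consistency above 2. For $\varepsilon>0$, consistency $2+\varepsilon$ and robustness $O(1/\varepsilon)$ do not require knowledge of $n$.

Both algorithms build on a scheme that applies to any exploration algorithm.

**Theorem 3.** *Let $\varepsilon>0$, let $\mathcal A$ be an online algorithm, and let $\mathcal A_I$ be its cost on the instance $I$.*

*(a) From $\mathcal A$ and any deterministic $\rho$-competitive algorithm, one obtains an online algorithm with cost at most $\min\{(1+\varepsilon)\mathcal A_I,\ (6+8/\varepsilon)\rho\,\mathrm{OPT}\}$.*

*(b) From $\mathcal A$ and NN, one obtains an online algorithm with cost at most $\min\{(1+\varepsilon)\mathcal A_I,\ (1+1/\varepsilon)(\lceil\log_2 n\rceil+1)\,\mathrm{OPT}\}$.*

Part (b) has no hidden constants. With $\varepsilon=2\lambda$, it keeps the robustness of [14] and replaces the factor $3+4\lambda$ by $1+2\lambda$, for all $n$ and $\lambda$.

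Part (a) uses doubling, which wastes a constant factor. To avoid this loss in Theorem 1, we show that a long predicted walk either certifies its own error or is almost a shortest path in the known graph. In the second case, probes at well-spaced points of the walk do not overlap, so their lower bounds on $\mathrm{OPT}$ add up.

### 1.2 Further related work

Combining online algorithms through geometrically growing budgets is a standard technique; see [3, 1]. Switching usually has a price. In convex function chasing, for example, robust switching algorithms cannot be better than 3-consistent [11]. In our setting, $\mathrm{OPT}$ does not depend on the start vertex, so the robust algorithm can be restarted wherever the searcher stands.

From [14] we take the idea of financing robust exploration by the announced next move of $\mathcal A$, and of simulating $\mathcal A$ on its own view of the graph. Budgeted exploration before following a prediction also appears in work on the Canadian traveller problem [8]. Predictions have further been studied for graph searching [9] and collective tree exploration [12].

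Probing strategies resemble single trips in piecemeal exploration [2]. Chains of adversarial blocks, which we use for Theorem 2, are familiar from the lower bounds in [13, 10, 4]. Padding with zero-cost edges also appears in [4].

## 2 Robustification with small overhead

Let $d$ denote distance in $G$. Every tour contains two walks between any two vertices, so $d(u,v)\le\mathrm{OPT}/2$.

We simulate $\mathcal A$ and show it only what its own walk reveals. Let this walk be $s=p_0,p_1,\dots,p_m=s$. Put $e_j=p_{j-1}p_j$ and $C_j=\sum_{i\le j}c(e_i)$. A searcher at $p_{j-1}$ knows $e_j$, and hence $C_j$, before she moves.

### 2.1 Restarting a competitive algorithm

Fix a deterministic $\rho$-competitive algorithm $\mathcal B$. The procedure $\mathrm{Trial}(b)$ starts a fresh copy of $\mathcal B$ at the current vertex. It follows this copy as long as the next edge keeps its cost at most $b$.

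- If $\mathcal B$ completes its tour, the trial *succeeds*. The searcher then takes a shortest path to $s$ and halts. We call this path the *final return* and account for it separately.
- Otherwise, the trial *fails* and the searcher retraces her steps.

A failed trial costs at most $2b$ and implies $b<\rho\,\mathrm{OPT}$. A successful trial costs at most $\min\{b,\rho\,\mathrm{OPT}\}$.

The procedure $\mathrm{Guard}(x)$ uses a variable $a$, initially 0, that persists between calls. If $x>2a$, it sets $a\gets x$ and runs $\mathrm{Trial}(a)$. Otherwise, it does nothing.

**Lemma 4.** *If all arguments passed to Guard are at most $X$, where $X\ge0$, then its trials cost at most $\min\{4X,\,5\rho\,\mathrm{OPT}\}$ in total. If $\mathrm{Guard}(x)$ returns without halting, then $x\le2\rho\,\mathrm{OPT}$.*

*Proof.* Each budget is more than twice the previous one. Hence any initial sequence of trials costs at most four times its last budget. This gives the bound $4X$, and it bounds the cost of the failed trials by $4\rho\,\mathrm{OPT}$. At most one trial succeeds. When Guard returns, we have $x\le2a$, and $a$ is zero or the budget of a failed trial. ∎

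> **Algorithm 1: Scheme $\mathcal R$.**
> For $j=1,\dots,m$: call $\mathrm{Guard}(\varepsilon C_j/4)$, then traverse $e_j$.

*Proof of Theorem 3(a).* The final return costs no more than the part of the walk of $\mathcal A$ that it replaces. By Lemma 4, the trials cost at most $\varepsilon\mathcal A_I$. This proves the first bound.

If $e_j$ is traversed, Lemma 4 gives $C_j\le8\rho\,\mathrm{OPT}/\varepsilon$. The trials add at most $5\rho\,\mathrm{OPT}$, and the final return adds at most $\mathrm{OPT}/2$. This proves the second bound. ∎

### 2.2 A variant based on Nearest Neighbor

The scheme of [14] lets NN overshoot its budget. We refuse the overshooting step but still count it in the analysis. As in [14], the analysis rests on the following lemma.

**Lemma 5** ([20, Lemma 1]). *Let $l\in\mathbb R_{\ge0}^V$ satisfy $l_v\le\mathrm{OPT}/2$ for all $v$, and $\min\{l_u,l_v\}\le d(u,v)$ for all $u\ne v$. Then $\sum_v l_v\le\frac12(\lceil\log_2n\rceil+1)\,\mathrm{OPT}$.*

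*Proof of Theorem 3(b).* The searcher works in rounds, each starting at the most recently explored vertex $v$. She simulates $\mathcal A$ from its first visit to $v$ until it is about to enter a vertex $u$ that she has not explored. Let $P$ be this walk from $v$ to $u$.

She makes NN steps until she reaches $u$ or the next step would raise their total cost above $\varepsilon c(P)/2$. In the latter case, she refuses that step, retraces her walk to $v$, and follows $P$. Either way, the round ends at $u$. Once all vertices are explored, she returns to $s$ along a shortest path.

A round costs at most $(1+\varepsilon)c(P)$. The walks $P$ are consecutive pieces of the tour of $\mathcal A$, and the remaining piece pays for the return. This proves the first bound.

Let $z$ be the vertex explored last and set $l_z=d(z,s)$. For $y\ne z$, let $l_y$ be the distance from $y$ to the set of vertices explored after $y$. These values satisfy the hypotheses of Lemma 5.

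The NN step made or refused at $y$ has length $l_y$, and there is only one such step per vertex. Let $\ell$ be the total length of the steps made or refused in a round. If NN reaches $u$, the round costs $\ell$. Otherwise, $\ell>\varepsilon c(P)/2$, and the round costs at most $2\ell+c(P)\le(2+2/\varepsilon)\ell$. The total cost is therefore at most $(2+2/\varepsilon)\sum_y l_y$, and Lemma 5 gives the second bound. ∎

## 3 Exploration with predicted trees and tours

From now on, $\mathcal A$ is FP and $\mathcal B$ is the algorithm of [6], so $\rho$ is an absolute constant. The visible part of $\tau$ suffices to simulate FP.

### 3.1 Tree predictions

*Proof of the upper bound in Theorem 2.* Cut an optimal tour at the first visits into $n$ pieces and delete the most expensive piece. What remains is connected and spanning, so an MST costs at most $(1-1/n)\mathrm{OPT}$. Hence
$$c(\tau)\le2(1-1/n)\,\mathrm{OPT}+\eta .$$
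Apply Theorem 3(a) with parameter $\varepsilon'$. Both possible values of $\varepsilon'$ satisfy $2(1+\varepsilon')(1-1/n)\le2+\varepsilon$. The robustness is $(6+8\min\{n,2/\varepsilon\})\rho$. If $n$ is unknown and $\varepsilon>0$, use the parameter $\varepsilon/2$ instead. ∎

### 3.2 Tour predictions

Here $C_m=\mathrm{OPT}+\eta$ and $\eta\ge0$. Theorem 3(a) already gives robustness $8\rho/\varepsilon+O(1)$. We now reduce the leading term to $\sigma/(2\varepsilon)$, given any probing strategy $\mathcal P$ of range $\sigma\le2\rho+1$. For the explicit strategy of range $2\rho$, this term is $\rho/\varepsilon$.

We first derive a certificate of prediction error. Let $X_j=\{p_0,\dots,p_{j-1}\}$. Let $f_j$ be the minimum cost of an edge set that connects each vertex of $X_j$ to $s$ or to a vertex outside $X_j$. Only edges incident to $X_j$ are needed, so the searcher can compute $f_j$ at $p_{j-1}$. An MST is feasible, so $f_j\le\mathrm{OPT}$.

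**Lemma 6.** *For every $j$, we have $C_j-2f_j\le d(s,p_j)+\eta$.*

*Proof.* Take a shortest path from $s$ to $p_j$ and then the rest of the walk of FP. This closed walk visits $s$ and all of $V\setminus X_j$. Adding two copies of the edge set that defines $f_j$ yields a connected spanning Eulerian multigraph. Thus $\mathrm{OPT}\le d(s,p_j)+(\mathrm{OPT}+\eta-C_j)+2f_j$. ∎

Set
$$\gamma=\varepsilon^{1/5},\qquad \mu=2\varepsilon\,\frac{1-2\gamma}{1+2\gamma},$$
and assume $\gamma\le1/12$. For $b>0$, the procedure $\mathrm{Probe}(b)$ first runs $\mathrm{Trial}(\gamma b)$. If the trial fails, it runs a fresh copy of $\mathcal P$ from the current vertex, with all costs multiplied by $\sigma/b$. This produces a closed walk of true cost at most $b$. If this walk visits every vertex, the searcher makes the final return and halts.

A probe costs at most $(1+2\gamma)b$. It also costs at most $(2+1/\gamma)\rho\,\mathrm{OPT}$, because $\mathcal P$ is run only if $\gamma b<\rho\,\mathrm{OPT}$.

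Fix an optimal tour $Q$. A probe that does not halt accounts for a part of $Q$.

**Lemma 7.** *Suppose that the run of $\mathcal P$ in $\mathrm{Probe}(b)$ visits exactly the set $U\ne V$. Then $Q$ spends more than $b/\sigma$ on edges with an endpoint in $U$. In particular, $b<\sigma\,\mathrm{OPT}$.*

*Proof.* Obtain $G'$ from $G$ by replacing the edges within $V\setminus U$ by a zero-cost clique. The run of $\mathcal P$ on $G'$ is the same and misses a vertex, so $\mathrm{OPT}(G')>b/\sigma$. The walk $Q$ is a tour of $G'$, and there it pays only for edges with an endpoint in $U$. ∎

Call step $j$ *long* if $c(e_j)\ge\gamma^2C_j$, and *short* otherwise. The algorithm collects the costs of the two kinds of steps in separate accounts $L$ and $S$, both initially 0.

> **Algorithm 2: Scheme $\mathcal R^*$.** For $j=1,\dots,m$:
> 1. Set $\Delta_j\gets0$.
> 2. If $j$ is long, add $c(e_j)$ to $L$. If now $L>\gamma C_j$, set $\Delta_j\gets L$ and $L\gets0$.
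> 3. If $j$ is short, add $c(e_j)$ to $S$. If now $S>2\gamma^2C_j$, set $\Delta_j\gets S$ and $S\gets0$.
> 4. If $\Delta_j>0$ and $f_j\le\gamma C_j$, call $\mathrm{Probe}(\mu\Delta_j)$.
> 5. Let $d_j$ denote distance along the currently known edges. Call $\mathrm{Guard}\big(\gamma\,(C_j-2f_j-d_j(s,p_j))\big)$.
> 6. Traverse $e_j$.

After Line 3 of step $j$, we have
$$L\le\gamma C_j,\qquad S\le2\gamma^2C_j,\qquad L+S+\sum_{i\le j}\Delta_i=C_j. \tag{1}$$
Let $J$ be the number of completed steps, and put $C=C_J$.

**Lemma 8.** *With $K=(\sigma+3+2\rho/\gamma)/\gamma^3$, we have*
$$C\le\max\Big\{K,\ \frac{\sigma}{\mu(1-6\gamma)}\Big\}\cdot\mathrm{OPT}.$$

*Proof.* Assume $C>K\cdot\mathrm{OPT}$. Call a step $j\le J$ *active* if $\Delta_j>0$. Obtain the set $\mathcal J$ from the active steps by discarding

- all steps $j$ with $C_j\le\gamma C$, and
- every short step whose next active step is long.

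*The steps in $\mathcal J$ carry most of the cost.* By (1), the values $\Delta_j$ of the active steps sum to at least $(1-\gamma-2\gamma^2)C$. The first discarded group contributes at most $\gamma C$.

A short step $i$ has $\Delta_i\le3\gamma^2C_i$, again by (1). If its next active step $j$ is long, then $\Delta_j>\gamma C_j$, and so $\Delta_i\le3\gamma\Delta_j$. The second group therefore contributes at most $3\gamma C$. Altogether,
$$\sum_{j\in\mathcal J}\Delta_j\ge(1-6\gamma)C. \tag{2}$$
For $j\in\mathcal J$, we have $\gamma C_j>\gamma^2C\ge\mathrm{OPT}\ge f_j$. Thus a probe was made in step $j$, and it did not halt. Let $U_j\neq V$ be the set visited by its run of $\mathcal P$.

*These probes are far apart along the predicted walk.* Let $i<j$ belong to $\mathcal J$. If $i$ is long, then $c(e_i)\ge\gamma^2C_i$. If $i$ is short, then its next active step $i'\le j$ is short as well. Since $S$ was reset in step $i$,
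$$C_{i'-1}-C_i\ge\Delta_{i'}-c(e_{i'})>\gamma^2C_{i'}\ge\gamma^2C_i .$$
In both cases, $C_{j-1}-C_{i-1}\ge\gamma^2C_i>\gamma^3C$.

*They are also far apart in the known graph.* Guard returned in step $J$, so Lemma 4 and $f_J\le\mathrm{OPT}$ give
$$C-d_J(s,p_J)\le(2+2\rho/\gamma)\,\mathrm{OPT}.$$
We also have $d_J(s,p_J)\le C_{i-1}+d_J(p_{i-1},p_{j-1})+(C-C_{j-1})$. It follows that
$$d_J(p_{i-1},p_{j-1})>\gamma^3C-(2+2\rho/\gamma)\,\mathrm{OPT}>(\sigma+1)\,\mathrm{OPT}. \tag{3}$$

By Lemma 7, the set $U_j$ lies on a closed walk through $p_{j-1}$ of cost less than $\sigma\,\mathrm{OPT}$. Hence all its vertices are within $d_J$-distance $\sigma\,\mathrm{OPT}/2$ of $p_{j-1}$. The same holds for $U_i$ and $p_{i-1}$. By (3), the two sets are disjoint. Any edge between them is known, so by (3) it costs more than $\mathrm{OPT}$ and is not used by $Q$.

Thus no edge of $Q$ touches two of the sets $U_j$. Lemma 7 and (2) now yield
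$$\mathrm{OPT}\ge\sum_{j\in\mathcal J}\frac{\mu\Delta_j}{\sigma}\ge\frac{\mu(1-6\gamma)}{\sigma}\,C. \qquad ∎$$

*Proof of the upper bound in Theorem 1.* We prove the two bounds in the minimum in turn.

*The bound in terms of $\eta$.* Line 6 and the final return together cost at most $\mathrm{OPT}+\eta$. Since $d_j\ge d$, Lemma 6 bounds every argument of Guard by $\gamma\eta$. Hence Line 5 costs at most $4\gamma\eta$ in total.

Let $j$ be the last step with a probe, if there is one. Then $f_j\le\gamma C_j$, and Lemma 6 gives $(1-2\gamma)C_j\le\mathrm{OPT}/2+\eta$. By (1), all probes together cost at most $(1+2\gamma)\mu C_j\le\varepsilon\,\mathrm{OPT}+2\varepsilon\eta$. The total cost is at most
$$(1+\varepsilon)\,\mathrm{OPT}+(1+2\varepsilon+4\gamma)\,\eta .$$

*The robustness bound.* Line 6 costs $C$, and the probes in completed steps cost at most $2\varepsilon C$. A probe in step $J+1$, the calls to Guard and the final return add at most $(8+1/\gamma)\rho\,\mathrm{OPT}$. In Lemma 8, we have
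$$K=O(\varepsilon^{-4/5})\qquad\text{and}\qquad\frac{\sigma}{\mu(1-6\gamma)}=\frac{\sigma}{2\varepsilon}\,(1+O(\gamma)).$$
The robustness is therefore $\sigma/(2\varepsilon)+O(\varepsilon^{-4/5})$, with an absolute implied constant. Choosing $\mathcal P$ with range $\sigma=\sigma^*+\varepsilon$ completes the proof. ∎

## 4 Lower bounds

We view a deterministic prediction-free algorithm as a *strategy*. A strategy maps each history to an unexplored neighbor of an explored vertex, or to the instruction to return and stop. All moves follow shortest paths with explored inner vertices. Bringing an algorithm into this form preserves its order of first visits and does not increase its cost.

**Lemma 9.** *Suppose that, for each instance, certain runs are declared acceptable. If no strategy is acceptable on all instances, then there is a finite set $\mathcal F$ of instances such that no strategy is acceptable on all of $\mathcal F$.*

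*Proof.* Each history offers finitely many choices. The strategies thus form a product of finite sets, which is compact by Tychonoff's theorem. The run on a given instance depends on finitely many coordinates, so the strategies acceptable on that instance form a closed set. If these closed sets have empty intersection, then finitely many of them already do. ∎

We also use a simple fact. If a graph is assembled from pieces glued at cut vertices in a tree-like fashion, then each tour restricts to a tour of each piece. In particular, $\mathrm{OPT}$ is the sum of the optima of the pieces.

### 4.1 Tour predictions

The following construction forces the searcher to revisit everything she sees before taking the first suggested edge. Her early exploration is then pure overhead.

*Proof of the lower bound in Theorem 1.* Fix $0<\sigma<\sigma^*$. By Lemma 9, there is a finite set $\mathcal F$ of instances $(H,s)$ on which no strategy satisfies both requirements of a probing strategy of range $\sigma$. Put
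$$\Gamma=\max_{(H,s)\in\mathcal F}\big(\mathrm{OPT}(H)+4\sigma|V(H)|\big),\qquad W=\frac{\sigma}{2\varepsilon}-\Gamma .$$
The value $\Gamma$ does not depend on $\varepsilon$. Let $\varepsilon$ be small enough that $W>0$.

For $(H,s)\in\mathcal F$, construct $G_H$ from $H$ as follows.

- At every vertex $u$ of $H$, attach a *fan*. It consists of a path on three new vertices, each also joined to $u$. All five edges cost $\sigma$.
- Join a new vertex $v$ to $s$ by an edge of cost $W$.
- Attach zero-cost leaves to $v$ so that all graphs $G_H$ have the same number of vertices.

The labels of a fan depend only on the label of $u$, and the label of $v$ is fixed. A tour of a fan from $u$ can be done at cost $4\sigma$. If it begins with the middle vertex of the path, it cannot be a Hamiltonian cycle and so costs at least $5\sigma$. We have $\mathrm{OPT}(G_H)\le2W+\Gamma<\sigma/\varepsilon$.

Predict an optimal tour that begins with $s,v$, and consider a deterministic $(1+\varepsilon)$-consistent algorithm. It pays less than $\mathrm{OPT}(G_H)+\sigma$. Until it reaches $v$, it sees only the entries $s,v$ of the prediction.

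The algorithm enters no fan before it reaches $v$. Otherwise, we could arrange the path in the first fan it enters so that the entered vertex is the middle one. This changes nothing that it has seen, and it forces a cost of at least $\mathrm{OPT}(G_H)+\sigma$.

Hence, before it first traverses $sv$, the algorithm performs a closed walk within $H$. The remainder of its walk visits $v$, the leaves and all fans, and so it is itself a tour of $G_H$. The initial closed walk therefore costs less than $\sigma$.

This initial walk depends only on the revealed part of $H$, so it defines a strategy on $\mathcal F$ with cost at most $\sigma$. By the choice of $\mathcal F$, there is an $(H,s)\in\mathcal F$ with $\mathrm{OPT}(H)\le1$ on which the walk misses some vertex $z$ of $H$.

Add to this $G_H$ zero-cost edges from $v$ to $z$ and to all fan vertices, and keep the prediction. The new graph has $\mathrm{OPT}\le\mathrm{OPT}(H)\le1$. The algorithm sees no difference before it arrives at $v$, so it pays at least $W$. Its robustness is thus at least $\sigma/(2\varepsilon)-\Gamma$. Since $\sigma<\sigma^*$ was arbitrary, the theorem follows. ∎

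The order $1/\varepsilon$ persists for much more powerful algorithms.

**Proposition 10.** *Consider a possibly randomized algorithm that receives the entire predicted tour and is $(1+\varepsilon)$-consistent in expectation. For every $t\ge0$, there is a four-vertex instance with $\eta=t\cdot\mathrm{OPT}$ on which its expected cost is at least*
$$\mathrm{OPT}+\big(1-4\varepsilon(1+2t)\big)\,\eta .$$
*In particular, its robustness is at least $1/(32\varepsilon)$.*

*Proof.* Let $\delta=1/(1+2t)$. Take vertices $s,a,v,w$ and five edges with
$$c(sv)=c(sw)=1,\qquad c(sa)=\delta,\qquad c(av)=c(aw)=x\in\{0,1\}.$$
Predict the order $s,v,a,w$. The first move cannot depend on $x$.

For $x=1$, every tour pays at least 4 on the edges at $v$ and $w$, and the prediction is perfect with cost 4. A tour that starts with $sa$ costs at least $4+\delta$. So this first move has probability at most $4\varepsilon/\delta$.

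For $x=0$, we have $\mathrm{OPT}=2\delta$ and $c(\tau)=1+\delta$. Thus $\eta=1-\delta=t\cdot\mathrm{OPT}$. A tour that starts with $sv$ or $sw$ costs at least $1+\delta=\mathrm{OPT}+\eta$, which proves the first claim.

For the second claim, choose $1+2t=1/(8\varepsilon)$ if $\varepsilon\le1/8$. For larger $\varepsilon$, the claim is trivial. ∎

### 4.2 Tree predictions

For trees, early exploration must cost more than *twice* its contribution to the optimum before it harms consistency. We achieve this with small hard instances of the prediction-free problem, which we call *blocks*. For a completely explored block $H$, let $g(H)$ be the least cost of a tour of $H$ from its root with the searcher's order of first visits.

**Lemma 11.** *For $1\le r<\rho^*$, there are constants $\theta>0$ and $N$ such that, for every $\delta>0$, an adversary can reveal a rooted block adaptively with the following guarantees.*

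*(i) At all times, its answers agree with some connected graph that has between 2 and $N$ vertices and total edge cost at most $\delta/2$, and hence optimum at most $\delta$.*

*(ii) If the block $H$ is explored completely, then $g(H)\ge\max\{r\,\mathrm{OPT}(H),\ \theta\delta\}$.*

*Proof.* By Lemma 9, there is a finite set $\mathcal F$ of instances on which no strategy is $r$-competitive. We may omit single-vertex instances. Consider the game in which the searcher chooses the next vertex to explore and the adversary answers consistently with some member of $\mathcal F$. The adversary wins if $g(H)>r\,\mathrm{OPT}(H)$ at the end.

This is a finite game of perfect information in which the searcher has no winning strategy. So the adversary has one. Scale all members of $\mathcal F$ by a common factor so that their largest total edge cost is $\delta/2$. As $g(H)>0$, it is at least the smallest positive edge cost in $\mathcal F$, which we write as $\theta\delta$. ∎

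A *chain* at a vertex begins with a block rooted there. Whenever the searcher explores the last vertex of a block, that block is *completed*, and a new block with fresh labels is immediately rooted at this last vertex. Each chain thus has one *open* block, which contains an unexplored vertex.

Chains also give the inequality $\sigma^*\ge\rho^*$ stated in Section 1.1. Present a single chain to a probing strategy, and stop adding blocks once the optima of the completed blocks sum to more than $1-\delta$. The answers always agree with a graph with $\mathrm{OPT}\le1$, so the strategy cannot stop while a block is open. Each completed block costs it at least $\theta\delta$, so the process ends. Its range is therefore at least $r(1-\delta)$, for all $r<\rho^*$ and small $\delta>0$.

*Proof of the lower bound in Theorem 2.* Consider a deterministic algorithm that is $(2+\varepsilon)$-consistent and $\beta$-robust. Fix $15/4\le r<\rho^*$ and an integer $k\ge1$. Set
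$$\delta=\frac1{2k+4},\qquad y=\frac{\varepsilon k+7}{r-3-\frac32\varepsilon},\qquad n_0=k+2+N\Big(\frac{ry}{\theta\delta}+k+3\Big).$$
We show that $\beta\ge k/(y+1)$ on graphs with any given number $n\ge n_0$ of vertices.

The adversary presents a *spine* $s=v_0,v_1,v_2,\dots$ of unit-cost edges. It attaches two chains at $v_0$, and one chain at every other spine vertex when that vertex is explored. The prediction always suggests the next spine vertex. The construction stops when $v_k$ is explored. Let $Y$ be the sum of $g(H)$ over the completed blocks.

*Consistency forces $Y\le ry$ at all times.* Suppose not, and consider the first moment with $Y>ry$. Let $v_j$ be the last explored spine vertex. We fix the instance as follows.

- Extend each open block to a graph as in Lemma 11(i), and add no further blocks.
- Choose a chain at $v_0$ such that the searcher is not at one of its non-spine vertices. Join an unexplored vertex $z$ of its open block to $v_{j+1}$ by a unit-cost edge.
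- End the spine at $v_{j+1}$, and attach zero-cost leaves there until the graph has $n$ vertices.

The last step is possible because at most $ry/(\theta\delta)+1$ blocks are completed and at most $k+2$ are open.

No edge costs more than 1. Hence the spine, the leaves and an MST of each block together form an MST. This tree has a depth-first order beginning with $v_0,\dots,v_{j+1}$. All suggestions so far therefore agree with a perfect prediction.

To bound the optimum, walk along the spine, cross to $z$, and return to $s$ by a shortest path within the chosen chain. This path spends at most $\mathrm{OPT}(H)/2$ in each block $H$. Inserting an optimal tour of every block gives
$$\mathrm{OPT}\le j+2+\tfrac32\big(Y/r+(j+2)\delta\big)\le j+3+\tfrac32\,Y/r .$$

The searcher has already paid at least $j$ on the spine. Every chain still contains an unexplored vertex, so her remaining walk meets all of $v_0,\dots,v_j$. After contracting the chains, these are $j+1$ distinct vertices of a cycle of unit-cost edges. She thus pays at least $j$ more outside the blocks.

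She also pays at least $g(H)$ in each completed block $H$. Indeed, if she has not yet returned to its root since completing it, then she is inside its chain. That chain is not the chosen one, so the root of $H$ is still a cut vertex through which she must return. Consistency now gives
$$2j+Y\le(2+\varepsilon)\big(j+3+\tfrac32\,Y/r\big).$$
Rearranging yields $(r-3-\frac32\varepsilon)\,Y/r\le\varepsilon j+6+3\varepsilon\le\varepsilon k+7$. This contradicts $Y>ry$.

*Reaching $v_k$ is expensive.* Since $Y\le ry$, the construction never contains more than $n$ vertices. The algorithm must keep exploring, so it eventually reaches $v_k$, having paid at least $k$.

At that moment, extend the open blocks as before. Join one unexplored vertex of each open block to $v_{k+1}$ by a zero-cost edge, and pad the graph to $n$ vertices with zero-cost leaves at $v_{k+1}$. The suggestions still agree with a depth-first order of a spanning tree.

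Every chain, including its spine vertex, can now be toured from $v_{k+1}$ at the sum of the optima of its blocks. Thus $\mathrm{OPT}\le Y/r+(k+2)\delta\le y+1$, and $\beta\ge k/(y+1)$.

*Choice of parameters.* For $r=15/4$ and $\varepsilon k\le1$, we have $y\le32$ and $n_0\le c_0k$ for an absolute constant $c_0$. Take $k=\lfloor\min\{n/c_0,1/\varepsilon\}\rfloor$. Then $\beta\ge k/33$. Together with $\beta\ge1$, which covers the case $k=0$, this gives $\beta=\Omega(\min\{n,1/\varepsilon\})$. ∎

For $\varepsilon>0$ and unbounded $n$, letting $k\to\infty$ and $r\to\rho^*$ gives $\beta\ge(\rho^*-3)/\varepsilon-3/2$. So the linear dependence on the prediction-free competitive ratio is necessary in both prediction models.

## 5 Conclusion

An arbitrarily small relative overhead suffices to make any exploration algorithm constant-competitive. For predictions that suggest the next target, we determined the optimal deterministic robustness up to lower-order terms for tours and up to a constant factor for trees.

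Two questions remain. First, the numerical value of $\sigma^*\in[\rho^*,2\rho^*]$ is unknown, as is that of $\rho^*$. Attaining the leading constant of Theorem 1 with an explicit algorithm calls for an explicit near-optimal probing strategy. Second, our lower bound for trees uses determinism and the step-by-step disclosure of the prediction. Proposition 10 shows that neither matters for the order $1/\varepsilon$ in the case of tours, and we do not know whether the same holds for trees.
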